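# Many main overlaps in a multi-layered perceptron at zero temperature: a quantization law at small load

Claude

*Autonomous unpublished manuscript*

**Résumé.** — Nous étudions le réseau de Domany, Meir et Kinzel à température nulle. Lorsque la charge α tend vers zéro, nous déterminons tous les histogrammes limites des états stables ayant de l'ordre de 1/α recouvrements macroscopiques. Chacun est porté par les multiples d'un seul nombre, dont nous trouvons la valeur minimale exacte.

**Abstract.** — We study the Domany–Meir–Kinzel layered network at zero temperature, without assuming that the input is correlated with only one pattern. At load α, every non-zero stationary overlap of the infinitely wide network exceeds $\sqrt{3\alpha/2}$ in modulus, and the constant is optimal. For α → 0 we find all limit histograms of the stable states with of order 1/α non-zero overlaps. In units of $\sqrt\alpha$, they are exactly the measures of second moment at most 2/π that are carried by the multiples of one number $\lambda\ge\lambda_*\approx2.19$. For inputs independent of the later layers, with the width sent to infinity before the depth, the largest number of surviving overlaps is $(0.133\ldots+o(1))/\alpha$. We also construct inputs for networks with $N$ spins and $M\ll N$ patterns whose quantized overlaps all tend to zero but persist through $e^{cM}$ layers. The Gaussian recursion for the residual overlaps therefore does not extend to that regime.

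---

**1.** The network of Domany, Meir and Kinzel [1] (DMK-model) passes a spin configuration along a chain of layers joined by Hebbian couplings. For $N$ spins and $M\simeq\alpha N$ key patterns per layer, its dynamics was computed in [2, 3]. Patrick and Zagrebnov [4] gave a probabilistic derivation based on a division of the overlaps into two kinds. One *main overlap* $m(t)$ is of order one, and the others are of order $N^{-1/2}$. After multiplication by $\sqrt N$, these *residual overlaps* obey

$$r^p(t+1)=N(0,1)+r^p(t)\sqrt{\frac{2}{\pi\alpha D(t)}}\,\exp\Big[-\frac{m(t)^2}{2\alpha D(t)}\Big],\qquad D(t)=\operatorname{Var}r^p(t).\tag{1}$$

In [4] this division is a hypothesis on the input. We ask how far it can be relaxed. How small can an overlap be without eventually joining the noise? How many main overlaps can survive together, and which values can they take?

The answer to the last question is arithmetic. At small load, a stable state with of order $1/\alpha$ main overlaps must have almost all of them near integer multiples of a common quantum. We find the least possible quantum. We also show that, apart from a bound on the second moment, the histogram of the overlaps is subject to no other restriction.

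As in [4], we use the independence of consecutive layers and follow the noise together with the signal. The new point concerns the factor multiplying $r^p(t)$ in (1), which is twice the *density* of the local field at zero. The central limit theorem does not determine this density. Many small overlaps can be stable only if they lower it below the value suggested by that theorem, and this forces them onto a lattice.

**2.** Layer $t=1,2,\dots$ carries spins $S_i(t)=\pm1$, $i\le N$, and key patterns $\xi_i^p(t)$, $p\le M$, which are independent symmetric signs. With the couplings $J_{ij}(t+1)=N^{-1}\sum_p\xi_i^p(t+1)\xi_j^p(t)$, the zero-temperature dynamics is

$$S_i(t+1)=\operatorname{sign}\Big(\sum_{p=1}^M\xi_i^p(t+1)\,m_N^p(t)\Big),\qquad m_N^p(t)=\frac1N\sum_{i=1}^N\xi_i^p(t)S_i(t),\tag{2}$$

where $\operatorname{sign}0=1$. An *input* is any configuration $S(1)$, possibly random, that is independent of the patterns of the layers $t\ge2$. Thus $m_N(t)\in\mathbb R^M$ is a Markov chain. The $\alpha$-limit means $N\to\infty$ with $M/N\to\alpha>0$.

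To allow any number of main overlaps, define a *state* to be a vector $x=(m,\sigma)$ in the Hilbert space $\ell^2\oplus\mathbb R$. Its local field is

$$h_x=x\cdot\zeta=\sum_pm_p\xi^p+\sigma Z,\qquad\zeta=(\xi,Z).$$

Here the $\xi^p$ are symmetric signs, $Z$ is standard Gaussian, and all are independent. A vector $m\in\mathbb R^M$ is identified with $(m,0)$. Let $m^*$ be the decreasing rearrangement of $(|m_p|)$, and put

$$d(x,\tilde x)=\|m^*-\tilde m^*\|_\infty+\big|\,\|x\|^2-\|\tilde x\|^2\big| .$$

This pseudometric ignores labels and signs. In it, many small overlaps are close to a Gaussian component of the same variance. We call $x$ *ordered* if $m=m^*$ and $\sigma\ge0$.

For a function $f$ define

$$G_f(x)=E[\zeta f(h_x)],\qquad G=G_{\rm sign},\qquad A_\alpha(m,\sigma)=\big(m,\sqrt{\sigma^2+\alpha}\big),\qquad T=A_\alpha G.$$

The components of $\zeta$ are orthonormal, so $\|G(x)\|\le1$ by Bessel's inequality. Both $G$ and $T$ are unchanged when $x$ is multiplied by a positive number. For $\sigma>0$ let $\rho_x$ be the density of $h_x$. Gaussian integration by parts shows that $(m',\sigma')=Tx$ is given by

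$$m_p'=E[\xi^p\operatorname{sign}h_x],\qquad\sigma'^2=\alpha+\sigma^2\chi^2,\qquad\chi=2\rho_x(0),\tag{3}$$

and that

$$\sigma\chi=E[Z\operatorname{sign}h_x]\le\sqrt{2/\pi}.\tag{4}$$

For one main overlap and $\sigma^2=\alpha D$, (3) is the system (28), (32) of [4].

Below, $c$ and $C$ are positive constants that may change from line to line, and $\varphi_s$ is the centred Gaussian density of variance $s^2$.

**3.** A state is *stationary* if $Tx=x$. Let $K(\alpha)$ be the largest number of non-zero overlaps in a stationary state. Our first result relates these notions to the network.

**Theorem 1.** *Fix $\alpha>0$.*

*(a) For any inputs and any fixed $t$, $d(m_N(t),T^{t-1}m_N(1))\to0$ almost surely in the $\alpha$-limit. Every ordered $d$-limit point of an orbit of $T$ is stationary. For every stationary $x$ there are inputs such that $d(m_N(t),x)\to0$ almost surely for all $t$.*

*(b) Every non-zero overlap of a stationary state satisfies $m_p^2>3\alpha/2$. No constant larger than $3/2$ is valid for all $\alpha$. In particular, $K(\alpha)$ is finite.*

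*(c) There are $C,c>0$, depending only on $\alpha$, such that for any inputs and any fixed $t\ge2$,*

$$\limsup_{N\to\infty}\ \big(m_N(t)\big)^*_{K(\alpha)+1}\le Ce^{-ct}\qquad\text{almost surely in the $\alpha$-limit.}$$

So $K(\alpha)$ is exactly the largest number of main overlaps that the network can carry to arbitrary depth.

We shall see that the function

$$L(x)=E|h_x|-\Psi(x),\qquad\Psi(x)=\tfrac12\|m\|^2+\int_{\sqrt\alpha}^{\sigma}\sqrt{s^2-\alpha}\,ds\qquad(\sigma\ge\sqrt\alpha),$$

increases along the orbits of $T$. We call a stationary state *stable* if it is a local maximum of $L$ with respect to $\sigma$ and its non-zero overlaps. In particular, a stationary state that attracts a neighbourhood of itself is stable.

The *histogram* of a stationary state is the measure

$$\nu_x(I)=\alpha\,\#\{p:\ |m_p|/\sqrt\alpha\in I\},\qquad I\subset(0,\infty).$$

Its possible limits are described by the theta function

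$$\vartheta(s)=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}=\prod_{j\ge1}(1-q^{2j})(1-q^{2j-1})^2=2\sum_{j\ \rm odd}\varphi_s(j),\qquad q=e^{-\pi^2s^2/2}.\tag{5}$$

The two identities are Jacobi's product formula and Poisson summation. The product shows that $\vartheta$ increases from 0 to 1 on $(0,\infty)$. Put

$$\gamma=\max_{s>0}s^2\big(1-\vartheta(s)^2\big)\approx0.209,\qquad\lambda_*=\gamma^{-1/2}\approx2.19,\tag{6}$$

and fix a maximizer $s_*$. The only numerical fact we use is $\gamma>1/5$. It follows by taking $q=1/4$, for which $s^2>0.28$ and $\vartheta(s)<0.51$.

**Theorem 2.** *A finite measure $\nu\ne0$ on $(0,\infty)$ is a weak limit of histograms of stable states, along some sequence $\alpha\to0$, if and only if*

$$\nu\text{ is carried by }\{\lambda,2\lambda,3\lambda,\dots\}\text{ for some }\lambda\ge\lambda_*,\qquad\text{and}\qquad\int y^2\,d\nu(y)\le\frac2\pi.\tag{7}$$

*In that case it is such a limit along every sequence $\alpha\to0$. If stability is not required, any non-zero limit that violates (7) is a single atom of mass at most $1/(3\pi)$. Consequently*

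$$\lim_{\alpha\to0}\alpha K(\alpha)=2\gamma/\pi\approx0.133.\tag{8}$$

Quantized states also exist in finite networks, with no ordering of the limits. We call a sequence of finitely supported integer vectors $w$ *admissible* if, for some $c_0>0$,

$$n=\|w\|^2\text{ is odd},\qquad n\to\infty,\qquad\#\{p:|w_p|=1\}\ge c_0n,\qquad\sum_pw_p^6=o(n^2).\tag{9}$$

We then write $\delta=\sqrt{2/(\pi n)}$.

**Theorem 3.** *Let $N\to\infty$, let $w\in\mathbb Z^M$ be admissible, and suppose that $nM/N$ has a limit in $(0,2\gamma/\pi)$. Take the input $S_i(1)=\operatorname{sign}\sum_pw_p\xi_i^p(1)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cM}$,*

$$m_N(t)=\Gamma_t\,\delta\,\big(w+e(t)\big),\qquad|\Gamma_t-1|\le\varepsilon,\qquad\|e(t)\|_\infty\le\varepsilon\qquad\text{for all }t\le e^{cM}.$$

Theorem 1 is proved in sections 4 and 5, and the necessity of (7) in section 6. Sections 7 and 8 contain the constructions.

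**4.** We first justify (3) for arbitrary inputs.

An ordered state with $\|x\|\le R$ has $m_p\le R/\sqrt p$. From any sequence of such states we can therefore extract a subsequence along which $m$ converges uniformly to some $m^0$ and $\|x\|^2$ converges to some $v$. By Fatou's lemma, $v-\|m^0\|^2\ge\limsup\sigma^2$. Hence balls are $d$-compact, and lower bounds on $\sigma^2$ pass to $d$-limits. In particular,

$$X=\{x:\ \sigma\ge\sqrt\alpha,\ \|x\|^2\le1+\alpha\}$$

is $d$-compact. It contains the range of $T$.

**Lemma 1.** *(i) The law of $h_x$ is weakly continuous with respect to $d$. (ii) If $f$ is monotone and $|f(z)|\le C(1+|z|)$, then $G_f$ is $d$-continuous at every state with $\sigma\ne0$.*

*Proof.* By symmetry it suffices to consider ordered states $x_j\to x$. For fixed $u$, uniformly over ordered states in a ball,

$$Ee^{iuh_x}=\prod_{p\le k}\cos(um_p)\,\exp\Big[-\frac{u^2}2\Big(\|x\|^2-\sum_{p\le k}m_p^2\Big)\Big]+O(1/k),$$

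because $\sum_{p>k}m_p^4=O(1/k)$. This gives (i). The same argument gives convergence jointly with any one $\xi^p$.

Bessel's inequality gives $\|G_f(x)-G_g(x)\|^2\le E(f-g)^2(h_x)$. A suitable $g\in C_c^\infty$ makes the right side arbitrarily small. It is then also small at $x_j$ for large $j$, since $h_x$ has a density and the fourth moments are bounded. So it suffices to prove (ii) for $g$.

Each coordinate $E\xi^pg(h_{x_j})$ converges. Taylor's formula and integration by parts give

$$E\xi^pg(h_x)=m_pEg'(h_x)+O(m_p^2),\qquad EZg(h_x)=\sigma Eg'(h_x).\tag{10}$$

Thus, after the first $k$ coordinates are removed, $G_g(x_j)$ and $x_jEg'(h_{x_j})$ differ by $O(k^{-1/2})$ in norm. The same holds for $x$. Now let $j\to\infty$ and then $k\to\infty$. ∎

Condition on $m_N(t)=m$. By (2), $m_N(t+1)$ is the average of $N$ independent copies $\eta_i$ of the vector $\eta=\xi\operatorname{sign}(m\cdot\xi)\in\{-1,1\}^M$. Its mean is $G(m)$. Write $m_N(t+1)=G(m)+\Delta$.

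**Lemma 2.** *For every $\varepsilon>0$ there are $c>0$ and $M_0$ with the following property. For $M\ge M_0$, any $N$, any $m$ and any unit vector $b$, with probability at least $1-e^{-cM}$,*

$$\|\Delta\|_\infty\le\varepsilon\sqrt{M/N},\qquad|b\cdot\Delta|\le\varepsilon\sqrt{M/N},\qquad\big|\,\|\Delta\|^2-M/N\big|\le\varepsilon M/N.$$

*Proof.* Let $\bar\eta=\eta-E\eta$ and $V_j=\sum_{i\le j}\bar\eta_i$. Since $|z\cdot\eta|=|z\cdot\xi|$, Jensen's inequality gives

$$Ee^{z\cdot\bar\eta}\le Ee^{z\cdot\eta}\,Ee^{-z\cdot\eta}\le(E\cosh z\cdot\xi)^2\le e^{\|z\|^2}.\tag{11}$$

By Doob's inequality, $\Pr\{\max_{j\le N}b\cdot V_j\ge u\}\le e^{-u^2/4N}$. Applied to $\pm b$ and to the signed coordinate vectors, this gives the first two bounds. Applied to a $\frac12$-net of the unit sphere with at most $5^M$ points, it gives $\max_j\|V_j\|\le8\sqrt{MN}$ with probability at least $1-e^{-M}$.

Next,

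$$\|V_N\|^2=\sum_j\|\bar\eta_j\|^2+2\sum_jV_{j-1}\cdot\bar\eta_j,$$

and $\|\bar\eta_j\|^2=M+O(\sqrt M)$ deterministically. In the last sum, delete the terms with $\|V_{j-1}\|>8\sqrt{MN}$. By (11), the resulting martingale has moment generating function at most $\exp(64u^2MN^2)$ at $u$. Its modulus therefore exceeds $\varepsilon MN/4$ with probability at most $2e^{-c\varepsilon^2M}$. Since $\Delta=V_N/N$, the third bound follows. ∎

Take $b$ parallel to $G(m)$. Lemma 2 and the Borel–Cantelli lemma show that $d(m_N(t+1),Tm_N(t))\to0$ almost surely in the $\alpha$-limit. By Lemma 1, $T$ is continuous at every point of the compact set $X$, which contains its range. Induction on $t$ proves the first assertion of Theorem 1(a).

**5.** Let $x$ be ordered, with $\sigma>0$. Then $Tx$ is ordered too, because monotonicity of the sign gives $E\xi^p\operatorname{sign}h_x\ge0$ and $E(\xi^p-\xi^{p+1})\operatorname{sign}h_x\ge0$.

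Write $h_x-m_p\xi^p=U+\sigma Z$, and let $\rho_p$ be the density of this symmetric variable. Then

$$m_p'=2\int_0^{m_p}\rho_p(z)\,dz,\qquad\chi=2\rho_p(m_p).\tag{12}$$

The function $\rho_p(z)e^{z^2/2\sigma^2}$ is a constant multiple of $E[e^{-U^2/2\sigma^2}\cosh(zU/\sigma^2)]$, so it is non-decreasing for $z\ge0$. Consequently

$$m_p'\le\chi\,m_p\,F(m_p/\sigma),\qquad F(y)=\int_0^1e^{y^2(1-s^2)/2}ds=\sum_{j\ge0}\frac{y^{2j}}{(2j+1)!!},\tag{13}$$

with equality when $U=0$.

The ratios of consecutive coefficients of this series are $1/(2j+3)\le1/3$. For the series of $(1-2y^2/3)^{-1/2}$ they are $(2j+1)/(3j+3)\ge1/3$. Both inequalities are strict for $j\ge1$. Hence $1-F(y)^{-2}<2y^2/3$ for $0<y^2<3/2$, and this inequality is trivial for $y^2\ge3/2$. At a stationary state with $m_p>0$, (3) and (13) give

$$\frac\alpha{\sigma^2}=1-\chi^2\le1-F(m_p/\sigma)^{-2}<\frac{2m_p^2}{3\sigma^2}.$$

This is the inequality in (b). Since $\|m\|\le1$, it implies $K(\alpha)<2/(3\alpha)$.

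To see that the constant is optimal, take $y>0$, a single overlap $m_1=\Pr\{|Z|<y\}$, and $\sigma=m_1/y$. This state is stationary for $\alpha=\sigma^2(1-F(y)^{-2})$, and $m_1^2/\alpha\to3/2$ as $y\to0$.

Now let $x\in X$ and $x'=Tx$. We have

$$E|h_{x'}|\ge E[h_{x'}\operatorname{sign}h_x]=E|h_x|+G(x)\cdot(x'-x).$$

Moreover $G(x)=\nabla\Psi(x')$, and $\Psi(x)-\|x\|^2/2$ is convex. Therefore

$$L(Tx)\ge L(x)+\tfrac12\|Tx-x\|^2.\tag{14}$$

Since $L$ is bounded on $X$, $\|T^{t+1}x-T^tx\|\to0$. By continuity, an ordered $d$-limit point $\bar x$ of the orbit satisfies $d(T\bar x,\bar x)=0$. Both states are ordered, so $T\bar x=\bar x$.

Let $x$ be stationary, with $k$ non-zero overlaps. Form $z\in\mathbb R^M$ from these overlaps and $M-k$ entries $\sigma/\sqrt{M-k}$, so that $d(z,x)\to0$. The input $S_i(1)=\operatorname{sign}(z\cdot\xi_i(1))$ amounts to starting the chain from $m_N(0)=z$. Section 4 then gives $d(m_N(t),x)\to0$ for every $t$. This completes (a).

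For (c), note that (4) implies $\sigma\chi/\sigma'\le(1+\pi\alpha/2)^{-1/2}$. By (13), there are $y_0,c>0$ depending only on $\alpha$ such that

$$m_p/\sigma\le y_0\quad\Longrightarrow\quad m_p'/\sigma'\le e^{-c}\,m_p/\sigma.\tag{15}$$

Every orbit has a stationary limit point. Hence the $d$-open sets

$$\{x\in X:\ (T^tx)^*_{K(\alpha)+1}<y_0\sqrt\alpha\},\qquad t\ge0,$$

cover $X$, and finitely many of them suffice. With (15) this gives $(T^tx)^*_{K(\alpha)+1}\le Ce^{-ct}$ uniformly on $X$. Part (a) transfers this bound to the network, and Theorem 1 is proved.

**6.** We turn to the necessity of (7). Consider ordered stationary states with $\alpha\to0$ and $\nu_x\to\nu\ne0$. Stability will be used only at the end of this section. With $D=\sigma^2/\alpha$, stationarity gives

$$D(1-\chi^2)=1.\tag{16}$$

Pass to a subsequence along which $\sigma\to\sigma_0$, $D\to D_0\in[1,\infty]$, and $x\to x_0=(m^0,s)$ in $d$, with $x_0$ ordered. For fixed $k$ and $B$,

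$$\|x\|^2-\sum_{p\le k}m_p^2\ge\sigma^2+\int_0^By^2d\nu_x-kB^2\alpha.$$

Taking limits gives $s^2\ge\sigma_0^2+\int y^2d\nu>0$. So Lemma 1 applies at $x_0$. Since $d(G(x),x)=\alpha\to0$, it yields $G(x_0)=x_0$. Using (4), we conclude that

$$2\rho_{x_0}(0)=1,\qquad\sigma_0^2+\int y^2d\nu\le s^2\le\frac2\pi.\tag{17}$$

This proves the moment condition in (7).

The value of $\chi$ at $x_0$ is thus 1, whereas $\chi<1$ at $x$. We study the difference by Fourier inversion. Put

$$\phi(u)=\prod_p\cos(m_pu),\qquad\psi(u)=\exp\Big[-\frac14\sum_p\sin^2(m_pu)\Big].$$

Then $|\phi|\le\psi^2\le\psi$. If one or two factors of $\phi$ are omitted, the modulus of the product is at most $e\psi$.

Fix $B$ with $\nu((0,B))>0$. By Theorem 1(b), the set $P$ of indices with $\sqrt\alpha\le m_p\le B\sqrt\alpha$ has at least $c/\alpha$ elements. With $u_0=1/(B\sqrt\alpha)$, it follows that

$$\psi(u)\le e^{-cu^2}\quad\text{for }|u|\le u_0,\qquad\int_I\psi\,du\le C\quad\text{for every interval $I$ of length }\alpha^{-1/2}.\tag{18}$$

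The first bound uses $\sin^2z\ge z^2/2$ for $|z|\le1$. For the second, the arithmetic–geometric mean inequality gives

$$\psi(u)\le|P|^{-1}\sum_{p\in P}\exp\big[-|P|\sin^2(m_pu)/4\big].$$

The interval $I$ meets a bounded number of periods of each exponential, and the integral over one period is at most $C/(m_p\sqrt{|P|})\le C$.

*First case: $D_0<\infty$.* Consider the closed subgroup

$$\Lambda=\{\omega\in\mathbb R:\ \omega y\in\pi\mathbb Z\text{ for all }y\in\operatorname{supp}\nu\}.$$

It meets $[-1/B,1/B]$ only at 0. We have

$$\psi(\omega/\sqrt\alpha)=\exp\Big[-\frac1{4\alpha}\int\sin^2(\omega y)\,d\nu_x(y)\Big],$$

which is at most $e^{-c/\alpha}$ on any fixed compact set disjoint from $\Lambda$.

By (18), the even signed measures

$$d\mu_\alpha(\omega)=\frac1{\pi\sqrt\alpha}\,\phi(\omega/\sqrt\alpha)\,d\omega$$

have uniformly bounded variation on unit intervals. Along a subsequence they converge vaguely to a signed measure $\mu$ carried by $\Lambda$. In the present case $\sigma\to0$, so $\phi$ converges pointwise to the characteristic function of $h_{x_0}$. Dominated convergence, (17) and (18) give

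$$\mu(\{0\})=\lim\frac1\pi\int_{|u|\le u_0}\phi(u)\,du=2\rho_{x_0}(0)=1.$$

On the other hand,

$$\lim\chi=\lim\int e^{-D\omega^2/2}d\mu_\alpha=\int e^{-D_0\omega^2/2}d\mu,$$

and this limit is smaller than 1 by (16). Hence $\Lambda\ne\{0\}$. So $\Lambda=(\pi/\lambda)\mathbb Z$ for some $\lambda>0$, and $\nu$ is carried by the multiples of $\lambda$.

It remains to bound $\lambda$. For $v>0$ put

$$H_v(z)=\int e^{-v\omega^2/2}\cos(\omega z)\,d\mu(\omega).$$

This function has period $2\lambda$ and mean value $\mu(\{0\})=1$. It is non-negative, because it is the limit of twice the density of $m\cdot\xi+\sqrt{\alpha v}\,Z$ at the point $\sqrt\alpha\,z$. For $v<D_0$, comparison of Fourier coefficients gives

$$H_{D_0}(0)=\frac1{2\lambda}\int_{-\lambda}^{\lambda}H_v(z)\,\Theta(z)\,dz,$$

where, with $q=\exp[-\pi^2(D_0-v)/2\lambda^2]$,

$$\Theta(z)=\sum_{j\in\mathbb Z}q^{j^2}\cos\frac{j\pi z}\lambda=\prod_{j\ge1}(1-q^{2j})\Big(1+2q^{2j-1}\cos\frac{\pi z}\lambda+q^{4j-2}\Big).$$

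Every factor is positive and is smallest at $z=\lambda$. Hence $\Theta\ge\vartheta(\sqrt{D_0-v}/\lambda)$. Letting $v\to0$, we obtain $\lim\chi\ge\vartheta(\sqrt{D_0}/\lambda)$. Now (16) and (6) give

$$1\le D_0\big(1-\vartheta(\sqrt{D_0}/\lambda)^2\big)\le\gamma\lambda^2.$$

So $\lambda\ge\lambda_*$, and (7) holds.

*Second case: $D_0=\infty$.* Now $1-\chi\sim1/(2D)$ by (16). By (18),

$$\int_{|u|>u_0}e^{-\sigma^2u^2/2}\psi(u)\,du\le Ce^{-cD}=o(1-\chi).\tag{19}$$

Let $\Phi_p$ and $\Phi_{pp'}$ be the characteristic functions of $h_x$ with the indicated terms removed, and put

$$\beta=\frac1\pi\int u^2\,Ee^{iuh_{x_0}}\,du=-2\rho_{x_0}''(0).$$

Since $-\varphi_s''\le\varphi_s/s^2$, (17) implies $\beta\le1/s^2$.

For $p\in P$, stationarity and (12) give

$$1-\chi=\frac1\pi\int\Big(\frac{\sin m_pu}{m_pu}-\cos m_pu\Big)\Phi_p(u)\,du=m_p^2\Big(\frac\beta3+o(1)\Big)+o(1-\chi),\tag{20}$$

uniformly in $p\in P$. Here we used (19) for $|u|>u_0$. For $|u|\le u_0$ we used (18), dominated convergence, and $z^{-1}\sin z-\cos z=z^2/3+O(z^4)$.

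Recall that $1-\chi\sim\alpha/(2\sigma^2)$, that $\sigma$ is bounded, and that $1\le m_p^2/\alpha\le B^2$. So (20) forces $\beta>0$, $\sigma_0>0$ and

$$m_p^2/\alpha\to3/(2\beta\sigma_0^2).$$

Since $B$ may be arbitrarily large, $\nu$ is a single atom. By (17), its mass is at most

$$\frac{2\beta\sigma_0^2}3\,(s^2-\sigma_0^2)\le\frac{s^2}6\le\frac1{3\pi}.$$

Finally, these states are unstable. Take distinct $p,p'\in P$ and move $(m_p,m_{p'})$ in the direction $(1,-1)/\sqrt2$. We have

$$\frac{\partial E|h_x|}{\partial m_p}=\frac1\pi\int\frac{\sin m_pu}{u}\,\Phi_p(u)\,du.$$

So the second derivative of $L$ in this direction is

$$\chi-1+\frac1\pi\int\sin(m_pu)\sin(m_{p'}u)\,\Phi_{pp'}(u)\,du.$$

The argument used for (20) shows that the last term is $m_pm_{p'}(\beta+o(1))+o(1-\chi)=(3+o(1))(1-\chi)$. The second derivative is therefore $(2+o(1))(1-\chi)>0$. Hence stable states always belong to the first case, and their limit histograms satisfy (7).

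**7.** For the constructions, fix an admissible sequence $w$ and put $W=w\cdot\xi$. This variable takes only odd values, because $W\equiv n\pmod2$. We shall show that, on the scale $\delta$, deviations from $\delta w$ evolve as in a network whose activation is the staircase

$$Q(z)=\sum_{j\ \rm odd}\big[\operatorname{sign}(j+z)-\operatorname{sign}j\big].$$

This function rounds $z$ to a nearest even integer.

**Lemma 3.** *Let the states $y\perp w$ either vanish or converge in $d$ to a state with non-zero Gaussian component. Write $G(w+y)=\delta(\Gamma w+\tilde y)$ with $\tilde y\perp w$. Then $\Gamma\to1$ and $\|\tilde y-G_Q(y)\|\to0$.*

*Proof.* Let $Y=y\cdot\zeta$. We have

$$\Gamma\delta n=E[W\operatorname{sign}(W+Y)]=E|W|+O(E|Y|).$$

By (9), $\|w\|_\infty=o(\sqrt n)$. Hence $E|W|\sim\sqrt{2n/\pi}=\delta n$, and $\Gamma\to1$.

All integrals in this proof are over $|u|\le\pi/2$. For odd $j$ one has $\operatorname{sign}j=\pi^{-1}\int(\sin ju/\sin u)\,du$. Therefore

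$$E[\xi^p\operatorname{sign}W]=\frac1\pi\int\frac{\sin w_pu}{\sin u}\prod_{p'\ne p}\cos(w_{p'}u)\,du.$$

By (9), the product is at most $Ce^{-cnu^2}$ in modulus. Replace $\sin w_pu$ by $w_pu\cos w_pu$. The expression becomes $w_p$ times a number independent of $p$. Since $|\sin z-z\cos z|\le|z|^3/3$, the error is at most $C|w_p|^3n^{-3/2}$. By the last condition in (9), the vector of errors has norm $o(\delta)$. This proves the lemma for $y=0$.

In the other case, take any sequence of unit vectors $b\perp w$ in $\ell^2\oplus\mathbb R$, and put $V=b\cdot\zeta$. The estimate just proved gives

$$b\cdot\tilde y=\sum_{j\ \rm odd}\delta^{-1}E\Big[\mathbf 1_{W=j}\,V\big(\operatorname{sign}(j+Y)-\operatorname{sign}j\big)\Big]+o(1).\tag{21}$$

We claim that $b\cdot\tilde y-E[VQ(Y)]\to0$. It suffices to prove this along subsequences on which $(Y,V)$ converges in law to some $(Y_0,V_0)$. By Lemma 1(i), $Y_0$ has a density.

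For odd $j$ and complex vectors $z$ of bounded norm,

$$E\big[\mathbf 1_{W=j}\,e^{iz\cdot\zeta}\big]=\frac1\pi\int e^{-iju}\,Ee^{i(uw+z)\cdot\zeta}\,du,\qquad\big|Ee^{i(uw+z)\cdot\zeta}\big|\le Ce^{-cnu^2}.\tag{22}$$

The bound follows from (9) and from

$$|\cos(uw_p+z_p)|^2=1-\sin^2(uw_p+\operatorname{Re}z_p)+\sinh^2\operatorname{Im}z_p\le\exp\Big[-\tfrac12\sin^2(uw_p)+C|z_p|^2\Big].$$

Let $z$ be a fixed real linear combination of $y$ and $b$, and put $u=v/\sqrt n$ with $v$ fixed. Since $z\perp w$ and $\|uw\|_\infty\to0$, we have $d(uw+z,A_{v^2}z)\to0$. Lemma 1(i) and compactness give

$$Ee^{i(uw+z)\cdot\zeta}-e^{-v^2/2}Ee^{iz\cdot\zeta}\to0.\tag{23}$$

Dominated convergence in (22) now yields

$$\delta^{-1}E\big[\mathbf 1_{W=j}\,e^{iz\cdot\zeta}\big]-Ee^{iz\cdot\zeta}\to0.$$

Thus, for each fixed odd $j$, $\Pr\{W=j\}\sim\delta$, and the conditional law of $(Y,V)$ given $W=j$ also converges to that of $(Y_0,V_0)$.

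Taking imaginary $z$ in (22) gives $E[\mathbf 1_{W=j}\,e^{2|Y|+2|V|}]\le C\delta$, uniformly in $j$. This provides uniform integrability. It also bounds the $j$-th term of (21) by $Ce^{-|j|}$, since the integrand vanishes unless $|Y|\ge|j|$. We may therefore pass to the limit term by term:

$$\lim b\cdot\tilde y=E[V_0Q(Y_0)]=\lim E[VQ(Y)].$$

This proves the claim. Since $b$ was arbitrary, the projection of $\tilde y-G_Q(y)$ on $w^\perp$ tends to zero in norm.

The component of $G_Q(y)$ along $w$ is $E[n^{-1/2}WQ(Y)]$. It also tends to zero, because $W/\sqrt n$ and $Y$ are asymptotically independent by (23) and have bounded fourth moments. ∎

Suppose now that the load varies with $w$ in such a way that

$$\alpha/\delta^2\to a\in(0,\gamma).\tag{24}$$

Let $\mathcal Y$ be the $d$-compact set of states $y=(e,s)$ satisfying

$$\|e\|_\infty\le\varepsilon,\qquad\|y\|\le s_*,\qquad s\ge\sqrt{a/2}.\tag{25}$$

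Note that $a<\gamma<s_*^2$.

**Lemma 4.** *For every sufficiently small $\varepsilon$ there is $\varepsilon_1\in(0,\varepsilon]$ such that the following holds for large $n$. If $y\perp w$, and either $y=0$ or $d(y,\mathcal Y)\le\varepsilon_1$, then*

$$T(w+y)=\Gamma\delta\,(w+y'),\qquad|\Gamma-1|<\varepsilon,\qquad y'\perp w,$$

*and $y'$ satisfies all three inequalities (25) strictly.*

*Proof.* We first study the limit map $A_aG_Q$ on $\mathcal Y$. The function $Q_1=Q*\varphi_{\sqrt{a/2}}$ has bounded first and second derivatives. For $y\in\mathcal Y$ put $Y_1=e\cdot\xi+\sqrt{s^2-a/2}\,Z$. As in (10),

$$E\xi^pQ(h_y)=e_p\big(EQ_1'(Y_1)+O(\varepsilon)\big),\qquad EZQ(h_y)=s\,EQ_1'(Y_1).$$

By Lemma 1(i) and (5), uniformly on $\mathcal Y$ as $\varepsilon\to0$,

$$EQ_1'(Y_1)=(Q*\varphi_{\|y\|})'(0)+o(1)=\vartheta(\|y\|)+o(1).$$

So $G_Q$ multiplies each coordinate of $y$ by a factor of modulus at most $\vartheta(s_*)+o(1)$. We know that $\vartheta(s_*)<1$ and

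$$\vartheta(s_*)^2s_*^2+a=s_*^2-(\gamma-a)<s_*^2.$$

Hence, for small $\varepsilon$, every state in $A_aG_Q(\mathcal Y)$ satisfies (25) strictly. Fix such an $\varepsilon$.

For $y=0$, Lemma 3 gives $\Gamma\to1$ and $y'\to(0,\sqrt a)$ in norm, which suffices. If the remaining assertion failed for every $\varepsilon_1$, we could choose counterexamples with $n\to\infty$ and $y\to y_0\in\mathcal Y$ in $d$. Lemmas 3 and 1(ii) would give $\Gamma\to1$ and

$$y'=A_{\alpha/(\Gamma\delta)^2}(\tilde y/\Gamma)\to A_aG_Q(y_0)\quad\text{in }d.$$

The quantities $\|e\|_\infty$ and $\|y\|$ are $d$-continuous, and the squared Gaussian component of $y'$ is at least $\alpha/(\Gamma\delta)^2\to a$. So $y'$ would eventually satisfy (25) strictly, a contradiction. ∎

**8.** We now use the invariant region of Lemma 4 twice, first for the map $T$ and then for the network itself.

*End of the proof of Theorem 2.* Assume (9) and (24). Let $\mathcal U$ be the set of states $\Gamma\delta(w+y)$ such that $|\Gamma-1|\le\varepsilon$, $y\in\mathcal Y$, $y\perp w$, $\sigma\ge\sqrt\alpha$, and the overlaps vanish outside the support of $w$. For large $n$ this is a non-empty compact subset of a finite-dimensional space.

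The map $T$ preserves zero overlaps and gives $\sigma'>\sqrt\alpha$. By Lemma 4 it therefore sends $\mathcal U$ into its interior. By (14), a maximizer of $L$ on $\mathcal U$ is stationary. It is then an interior point, and hence a stable state. Letting $\varepsilon$ decrease to zero slowly enough, we obtain stable states with the same support as $w$ and with

$$m_p=\Gamma\delta(w_p+e_p),\qquad\Gamma\to1,\qquad\|e\|_\infty\to0.\tag{26}$$

The set of measures that are limits of stable histograms along every sequence $\alpha\to0$ is weakly closed. A measure satisfying (7) can be approximated by truncating it, dilating it slightly, reducing its mass slightly, and adding a small atom at the first lattice point. It therefore suffices to treat measures with finitely many atoms, of masses $\nu_j$ at $j\lambda$, such that

$$\lambda>\lambda_*,\qquad\nu_1>0,\qquad R=\frac2\pi-\int y^2d\nu>0.$$

Put $J=\lfloor\alpha^{-1/5}\rfloor$. Let $w$ have $\lfloor\nu_j/\alpha\rfloor$ entries equal to $j$ for each $j$, and $\lfloor R/(\alpha\lambda^2J^2)\rfloor$ further entries equal to $J$. Add one entry 1 if this is needed to make $n$ odd. Then

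$$n\sim\frac2{\pi\lambda^2\alpha},\qquad\delta\sim\lambda\sqrt\alpha,\qquad\sum_pw_p^6\le J^4n=o(n^2).$$

So (9) holds, and (24) holds with $a=\lambda^{-2}<\gamma$. The entries equal to $J$ contribute mass $O(J^{-2})$ to the histogram. By (26), $\nu_x\to\nu$.

It remains to prove (8). Histograms of stationary states are carried by $[1,\infty)$ and have second moment at most 1, so they form a weakly precompact family. By section 6, the mass of any limit is at most

$$\max\Big(\frac2{\pi\lambda_*^2},\frac1{3\pi}\Big)=\frac{2\gamma}\pi,$$

where we used $\gamma>1/5$. The atom of mass $2\gamma/\pi$ at $\lambda_*$ satisfies (7), so this value is attained. ∎

*Proof of Theorem 3.* Take $\alpha=M/N$. Then (24) holds, and $M\ge c_0n\to\infty$. We may assume that $\varepsilon$ is small enough for Lemma 4. The input corresponds to $m_N(0)=\delta w$.

Suppose that $m_N(t)=\Gamma_t\delta(w+e(t))$ with $\Gamma_t>0$ and $e(t)\perp w$, and that either $e(t)=0$ or $d(e(t),\mathcal Y)\le\varepsilon_1$. Lemma 4 gives

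$$m_N(t+1)=\Gamma\delta\,(w+e'+\bar\Delta),\qquad\bar\Delta=\frac{\Delta}{\Gamma\delta},\qquad y'=\Big(e',\frac{\sqrt\alpha}{\Gamma\delta}\Big)\in\mathcal Y,$$

where $e'\perp w$ and $|\Gamma-1|<\varepsilon$.

Apply Lemma 2 with a small accuracy $\varepsilon_2$, once with $b$ parallel to $w$ and once with $b$ parallel to $e'$. Except on an event of conditional probability at most $2e^{-c_1M}$,

$$d(e'+\bar\Delta,y')\le C\varepsilon_2,\qquad|w\cdot\bar\Delta|\le C\varepsilon_2\sqrt n.$$

Absorb the component of $\bar\Delta$ along $w$ into the prefactor. This gives $m_N(t+1)=\Gamma_{t+1}\delta(w+e(t+1))$ with $e(t+1)\perp w$ and

$$|\Gamma_{t+1}-\Gamma|\le C\varepsilon_2,\qquad d(e(t+1),y')\le C\varepsilon_2.$$

Choose $\varepsilon_2$ so that $C\varepsilon_2\le\varepsilon_1$. Then our supposition holds at $t+1$, with $|\Gamma_{t+1}-1|\le2\varepsilon$ and $\|e(t+1)\|_\infty\le2\varepsilon$. A union bound over $t\le e^{c_1M/3}$ proves the theorem with $2\varepsilon$ in place of $\varepsilon$. ∎

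**9.** Theorem 3 marks a limit to the range of (1). Take odd $M\sim\sqrt N/3$ and any $w\in\{-1,1\}^M$, so that $nM/N\to1/9<2\gamma/\pi$. All overlaps are then of order $N^{-1/4}$. None is macroscopic, and the local fields are asymptotically Gaussian. Suppose that (1) were used with $m=0$, $\alpha=M/N$ and the stationary value $D=1+2/(\pi\alpha)$. Its multiplier would be $(1+\pi\alpha/2)^{-1/2}$, and each overlap would forget its sign after of order $\sqrt N$ layers. In fact, with high probability, all $M$ signs survive for $e^{c\sqrt N}$ layers. This does not contradict [4], where $\alpha$ and $t$ are fixed. It shows that Gaussian local fields and uniformly small overlaps do not suffice to extend (1) to vanishing load and growing depth.

For a prescribed finite number of main overlaps, equations (3) are not new. The evolution of mixtures appears in [3], and later versions are in [5, 6]. For the Hopfield model, mixture states were studied in [7, 8] and rigorously in [9]. Gayrard [10] constructs a large family of asymmetric mixtures with a fixed number of components, and proves that they are fixed points when $M$ is at most a constant times $N/\ln N$. Theorem 2 differs from these works in that the number of components diverges, no form of the mixture is assumed, and the condition obtained is both necessary and sufficient. We know of no earlier result of this kind.

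Several of the tools are borrowed. Completing sums of random signs by a Gaussian component is a standard device. Inequality (14) is an instance of the convexity argument for parallel dynamics and concave–convex iterations [11, 12]. The estimate (18) follows the Fourier method for concentration functions [13]. The principle that an anomalous local probability reveals arithmetic structure comes from inverse Littlewood–Offord theory [14, 15]. Here the anomaly is a deficit of density, and the positivity of $H_v$ turns it into the exact constant $\lambda_*$.

Three cases remain outside our results. We have not treated positive temperature. Theorem 2 does not describe states with $o(1/\alpha)$ main overlaps. Finally, the upper bound in (8) is proved with $N\to\infty$ taken first, and we do not claim it in the joint limit of Theorem 3.

#### References

[1] DOMANY E., MEIR R. and KINZEL W., *Europhys. Lett.* **2** (1986) 175.

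[2] MEIR R. and DOMANY E., *Phys. Rev. Lett.* **59** (1987) 359.

[3] MEIR R. and DOMANY E., *Phys. Rev. A* **37** (1988) 608.

[4] PATRICK A. E. and ZAGREBNOV V. A., *J. Phys. France* **51** (1990) 1129.

[5] COOLEN A. C. C. and VIANA L., Feed-forward chains of recurrent attractor neural networks near saturation, arXiv:cond-mat/9606200.

[6] METZ F. L. and THEUMANN W. K., Pattern reconstruction and sequence processing in feed-forward layered neural networks near saturation, arXiv:cond-mat/0507039.

[7] AMIT D. J., GUTFREUND H. and SOMPOLINSKY H., *Phys. Rev. A* **32** (1985) 1007.

[8] AMIT D. J., GUTFREUND H. and SOMPOLINSKY H., *Ann. Phys. NY* **173** (1987) 30.

[9] NEWMAN C. M., *Neural Networks* **1** (1988) 223.

[10] GAYRARD V., Mixed memories in Hopfield networks, arXiv:2504.04879.

[11] MARCUS C. M. and WESTERVELT R. M., *Phys. Rev. A* **40** (1989) 501.

[12] YUILLE A. L. and RANGARAJAN A., *Neural Comput.* **15** (2003) 915.

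[13] HALÁSZ G., *Period. Math. Hungar.* **8** (1977) 197.

[14] TAO T. and VU V., *Ann. Math.* **169** (2009) 595.

[15] RUDELSON M. and VERSHYNIN R., *Adv. Math.* **218** (2008) 600.
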